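# ADMISSIBLE NUMBERS OF INNER ITERATIONS IN THE MODULUS-BASED MATRIX SPLITTING METHOD FOR A CLASS OF NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma and Wang analyzed a modulus-based method with $l+1$ inner steps for the complementarity problem with $F(u)=Au+\Phi(u)+q$, where $\Phi$ is diagonal. Their conditions require the Lipschitz constant of $\Phi$ to be small relative to $A$. We replace this requirement by a bound relative to the parameter $\omega$ of the method. Let $A$ be symmetric, let the potential of $F$ be coercive, and let the slopes of $\Phi$ be at most $\lambda$. Suppose that the splitting matrix is positive definite, that $\omega$ exceeds a constant depending only on the splitting, and that $(l+2)\lambda<\omega$. Then the iterates are bounded and accumulate only at solutions, and they converge linearly if $F$ is strongly monotone. The factor $l+2$ cannot be lowered below $l+3/2$. For the trivial splitting of a symmetric positive definite matrix and $\omega>\|A\|_2$, we determine, apart from at most one value, which $l$ guarantee convergence for all $\Phi$ with slopes in $[0,\lambda]$. Further conditions for the trivial splitting cover smaller $\omega$ and, for nondecreasing Lipschitz $\Phi$, nonsymmetric positive definite matrices and $H_+$-matrices.

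**Keywords** Nonlinear complementarity problem, modulus-based method, matrix splitting, inner iteration, convergence threshold.

**MSC(2010)** 90C33, 65K15.

## 1. Introduction

We study the nonlinear complementarity problem (NCP) of finding $u\in\mathbb R^n$ with

$$u\ge0,\qquad F(u)=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $\Phi(u)=(\Phi_i(u_i))_{i=1}^n$ is continuous on $\mathbb R^n_+$. Discretized obstacle problems with a nonlinear source have this form.

Bai [1] introduced modulus-based matrix splitting methods for linear complementarity problems. Xia and Li [17] and Huang and Ma [6] extended them to (1.1), and two-step and accelerated versions followed [9, 10, 18]. When $\Phi$ is evaluated at every step and $A$ is an $H_+$-matrix, a nondecreasing $\Phi$ with bounded derivative can be handled by enlarging the parameter matrix $\Omega$; see [9, 10]. Inner iterations were used for implicit complementarity problems in [5, 16].

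Ma and Wang [13] proposed to freeze $\Phi$ during $l+1$ inner steps. They assume $|\Phi(u)-\Phi(w)|\le B|u-w|$ with $B\ge O$. Their Theorem 3.1, whose proof treats the splitting $M=A$, gives convergence if

$$\rho(Z)<1,\qquad Z=G_1^{l+1}(I+\Omega^{-1}|A|+\Omega^{-1}B)+2\sum_{i=0}^lG_1^iG_2B, \tag{1.2}$$

where $G_1=|(\Omega+A)^{-1}(\Omega-A)|$ and $G_2=|(\Omega+A)^{-1}|$. Their Theorem 3.2 concerns $\Omega=\omega I$ and an entrywise positive, symmetric positive definite $A$ with extreme eigenvalues $\mu_{\min},\mu_{\max}$. With $\lambda=\rho(B)$ and $(a,b,c)=(\mu_{\min},\mu_{\max},\lambda)/\omega$, it requires

$$c<a,\qquad \frac ca+\Big(1+b+c-\frac ca\Big)\Big(\frac{1-a}{1+a}\Big)^{l+1}<1. \tag{1.3}$$

Their Theorem 3.3, on $H_+$-matrices, also restricts $\rho(B)$.

The first inequality in (1.3) says $\lambda<\mu_{\min}$. Similarly, (1.2) forces $\rho(|A^{-1}|B)<1$, whatever $\Omega$ and $l$ are (Lemma 2.2). These restrictions exclude both test problems of [13]. To our knowledge, convergence of the method with inner iteration has not been established beyond this small-Lipschitz regime.

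We show that beyond this regime convergence is governed by an *upper* bound on $l$. For $\Omega=\omega I$ and slopes of $\Phi$ at most $\lambda$, the results are as follows. In the symmetric case we assume a coercive potential, and convergence means property (C) of Section 3.

- For symmetric $A$, a positive definite splitting matrix $M$, and $\omega$ above a constant depending only on $A$ and $M$, the condition $(l+2)\lambda<\omega$ suffices. No lower bound on the slopes is needed (Theorem 3.1).
- For symmetric positive definite $M=A$ and $\omega>\mu_{\max}$, both inequalities in (1.3) can be replaced by $c<\kappa_l$, with an explicit $\kappa_l>a$ (Theorem 3.2). For every such matrix this bound is optimal to within one inner step (Theorem 3.3 and Corollary 3.1).
- For symmetric positive definite $M=A$, slopes in $[0,\lambda]$ and any fixed $b$, one may take $l=\omega/\lambda-O(1)$ as $\lambda/\omega\to0$. The leading term is optimal among bounds independent of $a$ (Theorem 3.4).
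- For $M=A$ nonsymmetric positive definite or an $H_+$-matrix, and slopes in $[0,\lambda]$ with $\lambda$ arbitrary, it suffices that $\omega$ be a large enough multiple of $l+2$ (Theorem 3.5 and Remark 3.4).

Theorem 3.2 strictly contains [13, Theorem 3.2] when $\omega>\mu_{\max}$. For smaller $\omega$ or nonsymmetric $A$, our conditions reach problems excluded by (1.2), but we do not claim that they contain (1.2).

Several ingredients are known. For $M=A$ the inner iteration is Peaceman–Rachford splitting [11]. The quantity $E_j$ used below is then twice the Douglas–Rachford envelope of Patrinos, Stella and Bemporad [14], and descent of such merit functions along this splitting is proved in [8, 15]. With $M=A$, $l=0$ and the warm start defined below, the method is Davis–Yin splitting [3] with relaxation parameter two. Freezing one gradient during an inner loop also underlies Lan's gradient sliding [7], which uses a different inner iteration. Lemma 3.1 is a standard descent argument in the manner of [12]. What we add are estimates for a whole inner loop that are accurate enough to locate the critical value of $l$.

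Throughout, $\|\cdot\|$ is the Euclidean norm, $S[x]=x^TSx$, and $|\cdot|$ and $\le$ act entrywise. Positive (semi)definiteness does not include symmetry. For symmetric matrices, $\preceq$ and $\prec$ denote the Loewner order. An $H_+$-matrix has a positive diagonal and its comparison matrix $\langle A\rangle$ is a nonsingular M-matrix. For $\Omega=\operatorname{diag}(\omega_i)$ and $c>0$, we write $\Phi'\le c\Omega$ if all difference quotients of $\Phi_i$ on $[0,\infty)$ are at most $c\omega_i$. Lower bounds are read in the same way, and differentiability is not assumed. Finally, $\operatorname{Res}(u)=\|\min(u,F(u))\|$.

Section 2 recalls the method, and Section 3 contains the convergence theory. Section 4 applies it to the test problems of [13], and Section 5 concludes.

## 2. Modulus-based matrix splitting iteration methods

Let $A=M-N$, let $\Omega$ be a positive diagonal matrix, and let $h>0$. The method rests on the following reformulation.

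**Lemma 2.1** ([18]; see [13, Lemma 2.1]). *A vector $u$ solves (1.1) if and only if $u=\frac h2(|x|+x)$ for some $x$ with*

$$(\Omega+M)x=Nx+(\Omega-A)|x|-\tfrac2h\big(q+\Phi(\tfrac h2(|x|+x))\big).$$

**Method 2.1** ([13]). Choose $x^{(0)}\in\mathbb R^n$ and integers $l_k\ge0$. For $k=0,1,\dots$, perform the following steps.

Step 1. Put $u^{(k)}=\frac h2(|x^{(k)}|+x^{(k)})$ and

$$x^{(k,0)}=\tfrac1h\big(u^{(k)}-\Omega^{-1}F(u^{(k)})\big). \tag{2.1}$$

Step 2. For $j=0,\dots,l_k$, solve

$$(\Omega+M)x^{(k,j+1)}=Nx^{(k,j)}+(\Omega-A)|x^{(k,j)}|-\tfrac2h\big(q+\Phi(u^{(k)})\big). \tag{2.2}$$

Step 3. Put $x^{(k+1)}=x^{(k,l_k+1)}$.

**Remark 2.1.** We call (2.1) the *residual start*. It is the start used in [13, Remark 2.2], on which the convergence proofs of that paper rest. The algorithm displayed in [13], read literally, uses the *warm start* $x^{(k,0)}=x^{(k)}$. We use the residual start unless stated otherwise. Theorems 3.3 and 3.4 treat both.

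**Remark 2.2.** In the proofs of Section 3 we may assume $\Omega=I$ and $h=1$. Indeed, replace $x$, $u$, $q$ by $h\Omega^{1/2}x$, $\Omega^{1/2}u$, $\Omega^{-1/2}q$, each $S\in\{A,M,N\}$ by $\Omega^{-1/2}S\Omega^{-1/2}$, and $\Phi$ by $\Omega^{-1/2}\Phi(\Omega^{-1/2}\,\cdot)$. The condition $\Phi'\le c\Omega$ becomes $\Phi'\le cI$.

The next lemma identifies the limitation of (1.2).

**Lemma 2.2.** *Let $A$ be positive definite. If (1.2) holds for some $\Omega$ and $l$, then $\rho(|A^{-1}|B)<1$.*

**Proof.** Let $T=(\Omega+A)^{-1}(\Omega-A)$, $X=|T^{l+1}|$ and $Y=|(I-T^{l+1})A^{-1}|$. Since $2(\Omega+A)^{-1}=(I-T)A^{-1}$, we have $Z\ge X+YB$. Hence $\rho(X)<1$, and $YBw<(I-X)w$ for some $w>0$. The Neumann series gives $|A^{-1}|\le(I-X)^{-1}Y$. Therefore $|A^{-1}|Bw<w$. □

## 3. Convergence analysis

We first fix notation for one outer step, with $\Omega=I$ and $h=1$. Put

$$z=u^{(k)},\quad m=l_k+1,\quad \hat q=q+\Phi(z),\quad C=I-A,\quad x_j=x^{(k,j)}.$$

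For the analysis, continue (2.2) beyond $x_m$ with the same $\hat q$. Set $u_{-1}=z$, and for $j\ge0$ define

$$u_j=\tfrac12(|x_j|+x_j),\qquad v_j=\tfrac12(|x_j|-x_j),\qquad s_j=u_j-u_{j-1},$$

$$y_j=\tfrac12(x_{j+1}-x_j),\qquad e_j=v_j-Au_j-\hat q=Cu_j-x_j-\hat q.$$

Then $u_j,v_j\ge0$, $u_j^Tv_j=0$ and $u_m=u^{(k+1)}$. Equation (2.2) and the relation $e_{j+1}-e_j=Cs_{j+1}-2y_j$ give

$$(I+M)y_j=e_j,\qquad e_{j+1}-Cs_{j+1}=-(I-M)y_j\qquad(j\ge0). \tag{3.1}$$

For the residual start, $x_0=Cz-\hat q$, and so $e_0=Cs_0$.

Write $\Delta=u_m-z$ and $\psi=\Phi(u_m)-\Phi(z)$. Since $\min(u_m,v_m)=0$,

$$F(u_m)=v_m+\psi-e_m,\qquad \operatorname{Res}(u^{(k+1)})\le\|\psi-e_m\|. \tag{3.2}$$

For symmetric $A$, define the potential and its frozen version by

$$J(u)=A[u]+2q^Tu+2\sum_{i=1}^n\int_0^{u_i}\Phi_i(t)\,dt,\qquad f(u)=A[u]+2\hat q^Tu.$$

We call $J$ *coercive* if its sublevel sets in $\mathbb R^n_+$ are bounded. This holds when $F$ is strongly monotone on $\mathbb R^n_+$, and in particular when $A\succ0$ and $\Phi$ is nondecreasing. Expanding $f$ at $u_j$ gives, for every $w$,

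$$f(w)-f(u_j)=2e_j^T(u_j-w)+A[u_j-w]+2v_j^Tw. \tag{3.3}$$

If $\Phi'\le cI$, integration of $\Phi_i(t)-\Phi_i(z_i)$ gives

$$J(z)-J(u_m)\ge\Theta-c\|\Delta\|^2,\qquad\text{where }\Theta=f(z)-f(u_m). \tag{3.4}$$

We say that the method has **property (C)** if the following statements hold for every $x^{(0)}$.

1. The sequence $\{u^{(k)}\}$ is bounded, $\operatorname{Res}(u^{(k)})\to0$, and every accumulation point solves (1.1).
2. If some accumulation point is an isolated solution, the whole sequence converges.
3. If $F$ is strongly monotone on $\mathbb R^n_+$, the sequence converges R-linearly to the unique solution.

**Lemma 3.1.** *Let $A$ be symmetric, $J$ coercive and $\Phi'\le cI$. Suppose that along every run there are constants $\varepsilon,K>0$ and numbers $\pi_k\ge0$ such that each outer step satisfies $\pi_{k+1}\le K\|\psi-e_m\|^2$ and*

$$J(u^{(k)})+\pi_k-J(u^{(k+1)})-\pi_{k+1}\ge\varepsilon\big(\|\Delta\|^2+\|e_m\|^2\big). \tag{3.5}$$

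*Then property (C) holds.*

**Proof.** By (3.5) and coercivity, $\{u^{(k)}\}$ is bounded and $\Delta,e_m\to0$. Uniform continuity of $\Phi$ on bounded subsets of $\mathbb R^n_+$ gives $\psi\to0$, so statement 1 follows from (3.2). A bounded sequence with vanishing increments has a connected set of accumulation points. This gives statement 2.

Now let $F$ be strongly monotone with modulus $\nu$, and let $u^*$ be the solution. The slopes of $\Phi_i$ lie in $[\nu-a_{ii},c]$, so $\|\psi\|=O(\|\Delta\|)$. By (3.2) and $v_m^T(u^*-u_m)\ge0$,

$$J(u^*)-J(u_m)\ge2(\psi-e_m)^T(u^*-u_m)+\nu\|u^*-u_m\|^2\ge-\nu^{-1}\|\psi-e_m\|^2.$$

Thus $\Gamma_k=J(u^{(k)})+\pi_k-J(u^*)$ satisfies $\Gamma_{k+1}\le K'(\Gamma_k-\Gamma_{k+1})$ for a constant $K'$. Since $\Gamma_k\ge\nu\|u^{(k)}-u^*\|^2$, statement 3 follows. □

**Theorem 3.1.** *Let $A=M-N$ be symmetric with $A\prec\Omega$, and let $M-M\Omega^{-1}A$ be positive semidefinite. Let $J$ be coercive, $\Phi'\le c\Omega$, and $l_k\le l$ for all $k$. If*

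$$(l+2)\,c<1, \tag{3.6}$$

*then Method 2.1 is well defined and has property (C).*

**Proof.** After scaling, $C\succ0$ and $MC$ is positive semidefinite. Substituting $y=C\xi$ shows that $y^TC^{-1}My\ge0$ for all $y$. In particular, $I+M$ is nonsingular. Put

$$E_j=f(u_j)+C^{-1}[e_j],\qquad \delta_j=4y_j^TC^{-1}My_j\ge0.$$

We apply the identity $2e^Ts+A[s]=\|s\|^2+C^{-1}[e]-C^{-1}[e-Cs]$ to (3.3) and obtain

$$E_j+\|u_j-w\|^2\le f(w)+C^{-1}\big[e_j-C(u_j-w)\big]\qquad(w\ge0). \tag{3.7}$$

By (3.1),

$$C^{-1}[e_{j+1}-Cs_{j+1}]=C^{-1}[(I-M)y_j]=C^{-1}[e_j]-\delta_j.$$

Take $w=u_{j-1}$ in (3.7) for each $j$, and recall that $e_0=Cs_0$. This gives

$$E_0+\|s_0\|^2\le f(z),\qquad E_{j+1}+\|s_{j+1}\|^2+\delta_j\le E_j\quad(j\ge0). \tag{3.8}$$

Since $\Delta=s_0+\dots+s_m$, summation and the Cauchy–Schwarz inequality yield

$$\Theta\ge\sum_{j=0}^m\|s_j\|^2+C^{-1}[e_m]\ge\frac{\|\Delta\|^2}{m+1}+C^{-1}[e_m]. \tag{3.9}$$

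As $m+1\le l+2$, inequalities (3.4), (3.6) and (3.9) give (3.5) with $\pi_k=0$. □

**Remark 3.1.** If $M$ is positive definite, both matrix hypotheses hold for $\Omega=\omega I$ once $\omega$ exceeds a constant depending only on $A$ and $M$. Let $A=D-L-L^T\succ0$, with $D$ diagonal and $L$ strictly lower triangular. The splitting $M=(D-\gamma L)/\alpha$ with $\alpha>0$ and $0\le\gamma\le2$ has $M+M^T=((2-\gamma)D+\gamma A)/\alpha\succ0$. Hence the Jacobi, Gauss–Seidel and SOR variants are covered, as is AOR in this range. For $M=A\succeq0$, the hypothesis $A\prec\Omega$ alone suffices.

For $M=A$, a lower bound on the spectrum improves the threshold. For $0<a<1$ define

$$r=\frac{1-a}{1+a},\qquad \tau_l=(1-a)r^{l+1},\qquad \kappa_l=\frac{a(1+\tau_l)}{1-(1-a)\tau_l},\qquad \kappa_l^*=\frac{a(1+\tau_l)}{1-\tau_l}.$$

The numbers $\kappa_l$ decrease strictly to $\kappa_\infty:=a$.

**Theorem 3.2.** *Let $M=A$ be symmetric with $a\Omega\preceq A\prec\Omega$ for some $a>0$. Let $J$ be coercive, $\Phi'\le c\Omega$, and $l_k\le l$ for all $k$, where $l=\infty$ is allowed. If $c<\kappa_l$, then Method 2.1 has property (C).*

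**Proof.** Relations (3.7)–(3.9) hold, since their derivation did not use (3.6). Put $w_j=u_j-u_m$ and $\hat E_j=E_j-f(u_m)$. Now $\delta_j=4(C^{-1}A)[y_j]$ and $\|s_{j+1}\|\le\|x_{j+1}-x_j\|=2\|y_j\|$. Therefore

$$\delta_j\ge\frac a{1-a}\|s_{j+1}\|^2. \tag{3.10}$$

We compare each inner iterate with the last one. By (3.1), $e_{j+1}-Cw_{j+1}=-C(w_j+y_j)$. Inequality (3.7) with $w=u_m$, together with $C\preceq r(I+A)$, gives

$$\hat E_{j+1}+\|w_{j+1}\|^2\le C[w_j+y_j]\le r\,(I+A)[w_j+y_j].$$

Next, $e_j=(I+A)y_j$, and (3.3) gives $2e_j^Tw_j+A[w_j]\le f(u_m)-f(u_j)$. Hence

$$(I+A)[w_j+y_j]\le\|w_j\|^2-\hat E_j+C^{-1}[e_j]+(I+A)[y_j].$$

The last two terms add up to $2\big(C^{-1}(I+A)\big)[y_j]$, which is at most $\frac{1+a}{2a}\delta_j$. Thus

$$\hat E_{j+1}+\|w_{j+1}\|^2\le r\big(\|w_j\|^2-\hat E_j\big)+\frac{1-a}{2a}\delta_j. \tag{3.11}$$

Add $a$ times (3.11) to $1-a$ times the second inequality of (3.8). Using $1-a-ar=r$ and (3.10), we find that $V_j=\hat E_j+a\|w_j\|^2$ satisfies

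$$V_{j+1}+\Big(1-\frac a2\Big)\|s_{j+1}\|^2\le rV_j.$$

Let $\tau=(1-a)r^m$, so that $\sum_{j=1}^mr^j=(1-a-\tau)/(2a)$. Since $V_m=C^{-1}[e_m]\ge0$ and $w_0=-(s_1+\dots+s_m)$, the Cauchy–Schwarz inequality gives

$$V_0\ge\Big(1-\frac a2\Big)\sum_{j=1}^mr^{-j}\|s_j\|^2\ge\frac{a(2-a)}{1-a-\tau}\|w_0\|^2.$$

By the first inequality of (3.8),

$$\Theta\ge\|s_0\|^2+\hat E_0\ge\|s_0\|^2+\frac{a(1+\tau)}{1-a-\tau}\|w_0\|^2.$$

Since $\Delta=s_0-w_0$, another application of the Cauchy–Schwarz inequality yields

$$\|\Delta\|^2\le\Big(1+\frac{1-a-\tau}{a(1+\tau)}\Big)\Theta=\frac{\Theta}{\kappa_{l_k}}\le\frac\Theta{\kappa_l}.$$

Hence $J(z)-J(u_m)\ge(1-c/\kappa_l)\Theta$ by (3.4). We have both $\Theta\ge a\|\Delta\|^2$ and $\Theta\ge C^{-1}[e_m]$, so Lemma 3.1 applies with $\pi_k=0$. □

In the setting of (1.3) with $\omega>\mu_{\max}$, the inequality $c<a$ makes $F$ strongly monotone. It therefore gives linear convergence by itself, for every choice of the $l_k$. Neither the second inequality in (1.3) nor entrywise positivity of $A$ is needed.

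We next show that these thresholds are nearly exact.

**Theorem 3.3.** *Let $M=A$ be symmetric positive definite, let $a<1$ be the smallest eigenvalue of $\Omega^{-1}A$, and let $l_k=l$. Put $\tau=\tau_l$ for the residual start and $\tau=r^{l+1}$ for the warm start. Let*

$$c^*=a\,\frac{1+\tau}{1-\tau},\qquad \Phi(u)=c^*\Omega u.$$

*Then there are $q$ and $x^{(0)}$ for which $\{u^{(k)}\}$ is nonconstant and has period two.*

**Proof.** After scaling, choose $u^*>0$, $q=-(A+c^*I)u^*$, and $w\ne0$ with $Aw=aw$. Let $x^{(k)}=u^*+tw$. For sufficiently small $|t|$, the vectors $x^{(k)},x_0,\dots,x_m$ are positive, and $x_j=u^*+t_jw$ with

$$t_{j+1}+\frac{c^*}at=r\Big(t_j+\frac{c^*}at\Big).$$

The residual start has $t_0=(1-a-c^*)t$, and the warm start has $t_0=t$. In both cases

$$t_m=\Big(\tau-(1-\tau)\frac{c^*}a\Big)t=-t.$$

Thus the iterates alternate between $u^*+tw$ and $u^*-tw$. □

For fixed $M=A$, $\Omega$ and $c$, call $l$ *admissible* if Method 2.1 with $l_k=l$ converges to a solution for all $q$, all $x^{(0)}$, and all $\Phi$ with $0\le\Phi'\le c\Omega$.

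**Corollary 3.1.** *Let $A$ be symmetric with $0\prec A\prec\Omega$, and let $a$ be the smallest eigenvalue of $\Omega^{-1}A$. If $c\le a$, every $l$ is admissible. If $c>a$, put*

$$m_*=\log\frac{(1-a)(c+a)}{c-a}\Big/\log\frac{1+a}{1-a}.$$

*Then $l$ is admissible if $l+2\le m_*$, and is not admissible if $l+1\ge m_*$. At most one value of $l$ is left undecided.*

**Proof.** Here $F$ is strongly monotone, so the case $c\le a$ follows from Theorem 3.2. Let $c>a$. The inequality $l+1\ge m_*$ is equivalent to $c\ge\kappa_l^*$, and then Theorem 3.3 gives a counterexample. The inequality $l+2\le m_*$ is equivalent to $c\le\kappa_{l+1}^*$. Since $r<1-a$,

$$\kappa_{l+1}^*=\frac{a(1+r\tau_l)}{1-r\tau_l}<\kappa_l,$$

and Theorem 3.2 applies. □

**Remark 3.2.** As $a\to0$ we have $\kappa_l^*\to1/(l+3/2)$. Hence the factor $l+2$ in (3.6) cannot be replaced by any number below $l+3/2$. For $l=0$ it cannot be lowered at all. To see this, take $n=1$, $\Omega=1$, $A=1/2$ and $M=\epsilon>0$. The proof of Theorem 3.3 applies with $r$ replaced by $\epsilon/(1+\epsilon)$, and gives cycles with $c^*\to1/2$ as $\epsilon\to0$.

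We now remove the assumption $A\prec\Omega$ and include the warm start. The proof adds a correction $\pi_k$ to the potential.

**Theorem 3.4.** *Let $M=A$ be symmetric with $0\preceq A\preceq b\Omega$, where $b\ge1$.*

*(i) Let $J$ be coercive, $-c\Omega\le\Phi'\le c\Omega$ and $l_k=l$. The method with the residual start has property (C) if*

$$(l+2)\,c\,(1+8b^2c)+\frac{32b^8}{l+1}<1. \tag{3.12}$$

*(ii) Let $A\succ0$, $0\le\Phi'\le c\Omega$ and $l_k\le l$. The method with the warm start converges R-linearly to the unique solution, for every $x^{(0)}$, if*

$$(l+1+19b^2)\,c<1. \tag{3.13}$$

**Proof.** Put $\theta=2b$, $W=\theta I-A$ and $R=(I+A)^{-1}C$. The symmetric matrices $A$, $W$, $R$ commute, $W\succeq bI\succeq A$, and $\|R\|\le1$. For $j\ge1$ let

$$g_j=s_j-y_{j-1}=\tfrac12(|x_j|-|x_{j-1}|).$$

By (3.1), $e_j=Cg_j$ and $y_j=Rg_j$. From (3.3) and complementarity,

$$f(u_{j-1})-f(u_j)\ge\|s_j\|^2+C[g_j]-C[y_{j-1}],$$

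$$\|y_{j-1}\|^2-\|g_j\|^2=v_j^Tu_{j-1}+v_{j-1}^Tu_j.$$

Since $W=C+(\theta-1)I$, it follows that for $j\ge1$,

$$f(u_{j-1})-f(u_j)\ge\|s_j\|^2+W[g_j]-W[y_{j-1}]+(\theta-1)v_{j-1}^Tu_j. \tag{3.14}$$

(i) Put $g_0=s_0$, so that $e_0=Cg_0$ and $y_0=Rg_0$. Let

$$\pi_k=(\theta-1)\|s_0\|^2=(\theta-1)\operatorname{Res}(u^{(k)})^2.$$

By (3.3), $f(z)-f(u_0)+\pi_k\ge\|s_0\|^2+W[g_0]$. Adding (3.14) for $j=1,\dots,m$ gives

$$\Theta+\pi_k\ge Q+W[g_m],\qquad Q=\sum_{j=0}^m\|s_j\|^2+\sum_{j=0}^{m-1}\big(W(I-R^2)\big)[g_j]. \tag{3.15}$$

To bound $\pi_{k+1}$, consider $t_j=g_j+g_{j+1}=s_{j+1}+(I-R)g_j$. Since

$$(I-R)^2=A(I-R^2)\preceq W(I-R^2),$$

we have $\sum_{j=0}^{m-1}\|t_j\|^2\le2Q$. Moreover, $2t_{j+1}=|x_{j+2}|-|x_j|$ and $2Rt_j=x_{j+2}-x_j$. Thus $\|t_j\|$ is nonincreasing, and $\|t_m\|^2\le2Q/m$.

From $\|g_{m+1}\|\le\|Rg_m\|\le\|g_m\|$ we get

$$(I-R^2)[g_m]\le\|g_m\|^2-\|g_{m+1}\|^2\le2\|g_m\|\|t_m\|.$$

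Also $A^2=\frac14A(I+A)^2(I-R^2)\preceq b^3(I-R^2)$. Therefore

$$\theta\|Ag_m\|^2\le4b^4\|g_m\|\|t_m\|\le\tfrac14\|g_m\|^2+\frac{32b^8}mQ.$$

Now use (3.2), Young's inequality, and $(\theta-\frac12)C^2\preceq W-\frac12I+\theta A^2$:

$$\begin{aligned}\pi_{k+1}&\le(\theta-1)\|Cg_m-\psi\|^2\le(\theta-\tfrac12)\|Cg_m\|^2+2\theta^2\|\psi\|^2\\&\le W[g_m]-\tfrac14\|g_m\|^2+\frac{32b^8}mQ+8b^2c^2\|\Delta\|^2.\end{aligned}$$

By (3.4) and (3.15), the left side of (3.5) is at least

$$\Big(1-\frac{32b^8}m\Big)Q-c(1+8b^2c)\|\Delta\|^2+\tfrac14\|g_m\|^2.$$

Since $Q\ge\|\Delta\|^2/(m+1)$ and $e_m=Cg_m$, condition (3.12) gives (3.5), and Lemma 3.1 applies.

(ii) Now $u_0=z$. Summing (3.14) and using $W[y_j]\le W[g_j]$ for $j\ge1$ gives

$$\Theta+W[y_0]-W[g_m]\ge\sum_{j=1}^m\|s_j\|^2+(\theta-1)v_{m-1}^Tu_m. \tag{3.16}$$

The vector $y_0$ of the next outer step is $y'=(I+A)^{-1}(Cg_m-\psi)$. We claim that

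$$W[y']-W[g_m]+2\theta g_m^T\psi\le-\frac1{4b}A[g_m]+9b^2\|\psi\|^2. \tag{3.17}$$

Work in an orthonormal eigenbasis of $A$. For an eigenvalue $\mu$, let $\xi,\zeta$ be the corresponding coordinates of $g_m,\psi$, and put $\chi=(2b-\mu)/(1+\mu)^2\in[\frac1{4b},2b]$. The contribution to the left side of (3.17) is

$$\chi(\zeta^2-4\mu\xi^2)+2\mu\big(1+(3+\mu)\chi\big)\xi\zeta\le-\chi\mu\xi^2+\Big(\chi+\frac{\mu(1+(3+\mu)\chi)^2}{3\chi}\Big)\zeta^2.$$

The coefficient of $\zeta^2$ is at most $2b+7b^2\le9b^2$, because

$$\frac{\mu(1+(3+\mu)\chi)^2}\chi=\frac\mu\chi+2\mu(3+\mu)+\mu(2b-\mu)\Big(\frac{3+\mu}{1+\mu}\Big)^2\le4b^2+8b^2+9b^2.$$

This proves (3.17).

It remains to control $g_m^T\psi$. Put $\Xi=\sum_i\max\{0,-2(g_m)_i\Delta_i\}$. Since $\Phi$ is diagonal with slopes in $[0,c]$, we have $-2g_m^T\psi\le c\,\Xi$. The identity $2g_m=s_m+v_m-v_{m-1}$, used componentwise, gives

$$\Xi\le\|s_m\|\|\Delta\|+v_m^Tz+v_{m-1}^Tu_m.$$

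By (3.3) with $j=m$ and $w=z$,

$$2v_m^Tz=\Theta-2g_m^T\Delta+2g_m^TA\Delta-A[\Delta]\le\Theta+\Xi+A[g_m].$$

Consequently,

$$\Xi\le2\|s_m\|\|\Delta\|+2v_{m-1}^Tu_m+\Theta+A[g_m]. \tag{3.18}$$

Let $\eta=\theta c$. By (3.13), $\eta<1/(8b)$, so $2\eta\le\theta-1$. Combining (3.16)–(3.18) yields

$$(1+\eta)\Theta+W[y_0]-W[y']\ge\sum_{j=1}^m\|s_j\|^2-2\eta\|s_m\|\|\Delta\|-9b^2c^2\|\Delta\|^2+\frac{A[g_m]}{8b}.$$

Complete the square in $\|s_m\|$ and use $\sum_{j=1}^m\|s_j\|\ge\|\Delta\|$. The first two terms on the right then add up to at least $\big((1-\eta)^2/m-\eta^2\big)\|\Delta\|^2$. By (3.4),

$$(1+\eta)\big(J(z)-J(u_m)\big)+W[y_0]-W[y']\ge\frac\sigma m\|\Delta\|^2+\frac{A[g_m]}{8b},$$

where, since $mc<1$,

$$\sigma=1-4bc-mc\,(1+2bc+13b^2c)\ge1-(l+1+19b^2)c>0.$$

As $A\succ0$ and $e_m=Cg_m$, Lemma 3.1 applies with $\pi_k=W[y_0]/(1+\eta)$. The map $F$ is strongly monotone, so the convergence is R-linear. □

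**Remark 3.3.** For fixed $b$ and $c\to0$, both (3.12) and (3.13) allow $l=1/c-O(1)$. Letting $a\to0$ in Theorem 3.3 shows that, for either start, no condition independent of $a$ can allow $l+1>1/c$. We have not optimized the dependence on $b$, and (3.12) is mainly of asymptotic interest.

A nonsymmetric matrix has no potential, so we estimate the distance to the solution instead.

**Theorem 3.5.** *Let $M=A$ be positive definite, and suppose that $(Ax)^T\Omega^{-1}Ax\le\beta\,x^TAx$ for all $x$, where $0<\beta\le1$. Let $0\le\Phi'\le c\Omega$ and $l_k\le l$. If*

$$(l+2)\,c\,\Big(1+\frac{2l+5}6\beta\Big)<1, \tag{3.19}$$

*then Method 2.1 converges to the unique solution for every $x^{(0)}$, Q-linearly in the norm $\|\Omega^{1/2}\cdot\|$.*

**Proof.** Since $F$ is continuous and strongly monotone, (1.1) has a unique solution $u^*$ [4, Theorem 2.3.3]. Put $v^*=F(u^*)$, $\varphi=\Phi(z)-\Phi(u^*)$, and

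$$p_{-1}=z-u^*,\qquad p_j=u_j+y_j-u^*\quad(j\ge0),\qquad d_j=Ap_j.$$

By (3.1), $y_j=v_j-v^*-d_j-\varphi$. Together with (2.1), this gives

$$x_0=z-(v^*+d_{-1}+\varphi),\qquad x_{j+1}=|x_j|-2(v^*+d_j+\varphi), \tag{3.20}$$

and $Cp_{j-1}=x_j-u^*+v^*+\varphi$ for $j\ge0$. In particular, $Cp_j-Cp_{j-1}=2y_j$. Using $(v_j-v^*)^T(u_j-u^*)\le0$, we obtain

$$\|Cp_j\|^2-\|Cp_{j-1}\|^2=4y_j^T(u_j-u^*-d_j)\le-4d_j^Tp_j-4\varphi^T(u_j-u^*),$$

$$\|Cp_{m-1}\|^2\ge\|u_m-u^*\|^2+2\varphi^T(u_m-u^*).$$

Furthermore $d_j^Tp_j\ge\|d_j\|^2/\beta$, and $\beta\le1$ gives $\|Cp_{-1}\|^2\le\|p_{-1}\|^2-\|d_{-1}\|^2/\beta$. Let $\alpha_j=2$ for $j<m$ and $\alpha_m=1$. Summation yields

$$\|z-u^*\|^2-\|u_m-u^*\|^2\ge\frac1\beta\Big(\|d_{-1}\|^2+4\sum_{j=0}^{m-1}\|d_j\|^2\Big)+2\sum_{j=0}^m\alpha_j\varphi^T(u_j-u^*). \tag{3.21}$$

We estimate the last term one coordinate at a time, suppressing the coordinate index. If $u^*=0$ in this coordinate, then $\varphi\ge0$ and the contribution is nonnegative. Otherwise $v^*=0$. Since $z\ge0$, induction in (3.20) gives

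$$|u_j-z|\le|x_j-z|\le(2j+1)|\varphi|+|d_{-1}|+2\sum_{t=0}^{j-1}|d_t|.$$

We also have

$$\varphi(z-u^*)\ge\frac{\varphi^2}c,\qquad\sum_{j=0}^m\alpha_j=2m+1,\qquad\sum_{j=0}^m\alpha_j(2j+1)\le(2m+1)(m+1).$$

With $P=2(2m+1)(1/c-m-1)>0$, the contribution is therefore at least

$$P\varphi^2-2|\varphi|\Big((2m+1)|d_{-1}|+2\sum_{t=0}^{m-1}(2m-2t-1)|d_t|\Big)\ge-\frac HP\Big(d_{-1}^2+4\sum_{t=0}^{m-1}d_t^2\Big),$$

where $H=1^2+3^2+\dots+(2m+1)^2=(m+1)(2m+1)(2m+3)/3$. Since $m\le l+1$,

$$\frac HP\le\gamma:=\frac{(l+2)(2l+5)}{6(1/c-l-2)},$$

and (3.19) says that $\gamma<1/\beta$. Hence (3.21) gives

$$\|u^{(k+1)}-u^*\|^2\le\|u^{(k)}-u^*\|^2-\Big(\frac1\beta-\gamma\Big)\|A(u^{(k)}-u^*)\|^2.$$

The matrix $A$ is nonsingular, so the assertion follows. □

**Remark 3.4.** Every positive definite $A$ satisfies $\|Ax\|^2\le\beta_0\,x^TAx$ for some $\beta_0>0$. If the slopes of $\Phi$ lie in $[0,\lambda]$, Theorem 3.5 applies to $\Omega=\omega I$ whenever

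$$\omega\ge(l+2)(\lambda+\beta_0),$$

however large $\lambda$ is.

If $A$ is an $H_+$-matrix, there is a positive diagonal $S$ such that $S\langle A\rangle S^{-1}$ is positive definite [2, Chapter 6]. Then $SAS^{-1}$ is positive definite, because $x^TSAS^{-1}x\ge|x|^TS\langle A\rangle S^{-1}|x|$. The substitution $u\mapsto Su$, $x\mapsto Sx$ preserves the form of the method, the matrix $\Omega$, and the slopes of $\Phi$. The same conclusion therefore holds, with $\beta_0$ and the norm taken in the new variables.

## 4. Examples

We verify the hypotheses analytically for the two test problems of [13]. No numerical experiments are reported. Both problems are posed on a $p\times p$ grid with $p\ge10$.

**Example 4.1.** The matrix $A$ is the five-point Laplacian with diagonal entries $4$, and $\Phi_i(t)=t/(1+t)$. Its smallest eigenvalue is $\mu_{\min}=4-4\cos\frac\pi{p+1}<1$.

**Example 4.2.** The matrix $A$ has the same pattern and diagonal, with entries $-1.5$ below the diagonal and $-0.5$ above it, and $\Phi_i(t)=\arctan t$. A positive diagonal similarity, as in Remark 3.4, makes $A$ symmetric with nonzero off-diagonal entries $-\sqrt3/2$. It also preserves triangular splittings. Here $\mu_{\min}=4-2\sqrt3\cos\frac\pi{p+1}<1$.

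In both examples the slopes of $\Phi$ lie in $[0,1]$ and have supremum $1$. Any Lipschitz matrix thus satisfies $B\ge I$, and $\rho(|A^{-1}|B)\ge1/\mu_{\min}>1$. By Lemma 2.2, condition (1.2) fails for every $\Omega$ and every $l$. The first inequality in (1.3) fails as well.

After symmetrization, both matrices have the form $A=4I-L-L^T$ with $\|L\|\le2$ and $0\prec A\prec8I$. Let $\Omega=\omega I$ with $\omega\ge8$. The matrix hypotheses of Theorem 3.1 are immediate for $M=A$ and $M=4I$. For $M=4I-L$, take a unit vector $x$ and put $t=A[x]\in(0,8)$. Then

$$M[x]=\frac{4+t}2,\qquad\|M^Tx\|^2\le4(1+t),\qquad\|Ax\|^2\le8t.$$

Since $16(4+t)^2-32t(1+t)=16(8-t)(2+t)\ge0$,

$$x^TMAx\le\sqrt{32t(1+t)}\le4(4+t)=8M[x].$$

So the hypotheses hold for the Gauss–Seidel splitting. Adding a nonnegative multiple of $I$ to $M$ preserves them, which covers $M=(4/\alpha)I-L$ with $0<\alpha\le1$.

Consequently, with the residual start, all these variants converge linearly from every initial vector and on every grid, provided that

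$$\omega\ge8\qquad\text{and}\qquad\omega>l+2.$$

The experiments in [13] use $\omega=1$, a value that our theorems do not cover.

## 5. Conclusions

The modulus-based method with inner iteration does not need a nonlinear term that is small relative to $A$. For symmetric problems with a coercive potential, and under the matrix hypotheses of Theorem 3.1, it suffices that the slopes of $\Phi$ be bounded above by a number smaller than $\omega/(l+2)$. For symmetric $M=A$ with $0\prec A\prec\Omega$, Corollary 3.1 decides the admissibility of every number of inner steps except at most one. For $M=A$ positive definite or an $H_+$-matrix, any nondecreasing Lipschitz $\Phi$ is allowed once $\omega$ is a sufficiently large multiple of $l+2$.

The undecided value in Corollary 3.1, the best dependence on $b$ in Theorem 3.4, and the exact threshold for nonsymmetric matrices remain open.
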